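\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,framed}
\usepackage[small]{caption}
\usepackage[hidelinks]{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LCL}{\mathsf{LCL}}
\newcommand{\LOCAL}{\mathsf{LOCAL}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\DP}{\mathsf{DP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXP}{\mathsf{EXPTIME}}
\newcommand{\NEXP}{\mathsf{NEXPTIME}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{\bfseries The limits of efficient classification of locally checkable problems in paths, cycles, and regular rooted trees}
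\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Chang, Studen\'y, and Suomela showed that the distributed round complexity of a locally checkable problem in \emph{unlabeled} paths and cycles can be read off a unary automaton in polynomial time. We determine to which regular families of \emph{labeled} paths and cycles this result extends.

Fix a regular language $L$ of permitted inputs. We characterize the deterministic round complexity of every locally checkable problem on the solvable instances with inputs from $L$, for directed and undirected paths and cycles. If $L$ has polynomially many words of each length, the round complexity can be computed in polynomial time. For every other regular $L$, solvability in $O(1)$ rounds and solvability in $O(\log^* n)$ rounds are both $\NEXP$-complete.

We also consider input-free problems in \emph{regular rooted trees} with unconstrained leaves, where an exponential-time classification was known and the existence of a polynomial-time one was open. For every fixed number $\delta\ge2$ of children, we show that both questions are $\NP$-complete.

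\section{Introduction}

Given the description of a graph problem, we would like a computer to tell us how fast the problem can be solved in a distributed setting. This is impossible in general graphs~\cite{NS}, and it takes only polynomial time in unlabeled paths and cycles~\cite{CSS}. In this work we ask how far one can move away from the latter setting before efficient classification breaks down.

\paragraph{Background: locally checkable problems.}
In a \emph{locally checkable labeling} ($\LCL$) problem~\cite{NS}, inputs and outputs come from finite sets, and a solution has to satisfy constraints of constant radius. In the $\LOCAL$ model~\cite{Linial}, the $n$ nodes of a graph have unique identifiers, and after $T$ rounds each node chooses its output as a function of its radius-$T$ neighborhood. The \emph{classification problem} is to find the optimal asymptotic number of rounds for a given $\LCL$.

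\paragraph{Prior work: the cost of classification.}
Building on the case of directed cycles~\cite{Grids}, Chang, Studen\'y, and Suomela~\cite{CSS} represented an $\LCL$ in unlabeled paths and cycles as an automaton over one letter. They showed that flexible states, loops, and their mirror versions determine whether the round complexity is $O(1)$, $\Theta(\log^* n)$, or $\Theta(n)$, and that all of these can be found in polynomial time. They raised the question of what automata can tell us in the presence of inputs, and noted that polynomial-time classification in regular rooted trees was open.

With arbitrary inputs, classification in paths and cycles is decidable and $\PSPACE$-hard~\cite{Paths}. In regular rooted trees, the classes $O(\log n)$ and $\Theta(n^{1/k})$ can be recognized in polynomial time, but the known tests for $O(1)$ and $O(\log^* n)$ take exponential time~\cite{Rooted,Regular}. In general bounded-degree trees, classification is $\EXP$-hard~\cite{Chang}. The unlabeled theory has also been extended to optimization problems in directed cycles~\cite{Opt}.

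\paragraph{Our focus: regular families of inputs.}
Between having no inputs and having arbitrary inputs there are many natural settings. The input may be periodic, or there may be at most ten precolored nodes. We describe such a setting by a regular language $L$ of permitted input strings. Unlabeled graphs correspond to $L=o^*$, and arbitrary inputs to $L=\Sigma^*$. A language is \emph{sparse} if its number of words of length $n$ is bounded by a polynomial in $n$. As in~\cite{CSS}, an algorithm has to succeed only on the instances that have a solution.

\paragraph{Contributions.}
Our main result extends the round-complexity classification of~\cite{CSS} to every regular input family, and identifies the families for which it remains efficient.

\begin{theorem}\label{thm:main}
Fix a regular language $L$ and one of four graph classes: directed or undirected paths or cycles. On the solvable instances with inputs from $L$, every $\LCL$ problem has deterministic round complexity $O(1)$, $\Theta(\log^* n)$, or $\Theta(n)$. Moreover, if the problem is given as an automaton, the following holds.
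\begin{enumerate}[noitemsep,label=(\alph*)]
\item If $L$ is sparse, the round complexity can be computed in polynomial time.
\item If $L$ is not sparse, it is $\NEXP$-complete to decide whether the round complexity is $O(1)$, and also whether it is $O(\log^* n)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:class} describes the three classes in terms of the automaton. Since $\PT\ne\NEXP$, the dichotomy needs no complexity-theoretic assumption:
\begin{framed}
\noindent For a fixed regular input family, $\LCL$ problems in paths and cycles can be classified in polynomial time if and only if the family is sparse.
\end{framed}

Our second result concerns trees.

\begin{theorem}\label{thm:trees}
Fix $\delta\ge2$, and consider input-free $\LCL$ problems in rooted trees in which every internal node has $\delta$ children and the leaves are unconstrained. Given the list of permitted configurations, it is
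\begin{itemize}[noitemsep]
\item $\NP$-complete to decide whether the round complexity is $O(1)$, and also whether it is $O(\log^* n)$,
\item $\DP$-complete to decide whether it is $\Theta(\log^* n)$,
\item $\coNP$-complete to decide whether it is $\Theta(\log n)$.
\end{itemize}
\end{theorem}

Here $\DP$ is the class of differences of two $\NP$ languages. It follows that these problems have a polynomial-time classification if and only if $\PT=\NP$. Table~\ref{tab:results} summarizes both theorems.

\begin{table}[t]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Prior work & This work\\
\midrule
\emph{Paths and cycles:}\\
$\cdot$ no inputs & in $\PT$ \cite{CSS} & \\
$\cdot$ any fixed sparse regular $L$ & & in $\PT$\\
$\cdot$ any fixed non-sparse regular $L$ & & $\NEXP$-complete\\
$\cdot$ arbitrary inputs, $|\Sigma|\ge2$ & decidable, $\PSPACE$-hard \cite{Paths} & $\NEXP$-complete\\
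\midrule
\emph{Regular rooted trees, no inputs} & in $\EXP$ \cite{Rooted} & $\NP$-complete\\
\bottomrule
\end{tabular}
\caption{The cost of deciding whether a given $\LCL$ problem can be solved in $O(1)$ rounds. The same entries apply to $O(\log^* n)$ rounds.}\label{tab:results}
\end{table}

\paragraph{Comparison with prior work.}
The closest predecessor of our characterization is the decidability proof of Balliu et al.~\cite{Paths}, which builds on Chang and Pettie~\cite{CP}. From these works we take the use of finitely many types of paths, pumping, and the separate treatment of periodic and aperiodic parts of the input. The last idea is also known from Krieger's marker lemma~\cite{Krieger}. In symbolic dynamics, Salo and T\"orm\"a~\cite{ST} proved that it is decidable whether a block map between sofic shifts has a right inverse, which is closely related to our directed constant-time case. Our characterization needs only one state per type, up to mirror images, and this is what yields the optimal upper bounds.

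In the proof of $\NEXP$-hardness, outputs point to errors in the input, as in~\cite{Paths}. Vertices of a graph are represented by periodic words and edges by transitions between them, as in~\cite{ST2}. For trees we start from the certificates of~\cite{Rooted} and show that they can be assembled two labels at a time. This adapts \v{C}ern\'y's argument for synchronizing words~\cite{Cerny}. The matching lower bound assigns a prime to each variable of a formula, a device of Stockmeyer and Meyer~\cite{SM}.

\paragraph{Organization.}
Section~\ref{sec:prelim} sets up the formalism. Sections~\ref{sec:cycles} and~\ref{sec:paths} state the classification for cycles and paths. Section~\ref{sec:efficient} determines the cost of computing it, and Section~\ref{sec:correct} proves that it is correct. Section~\ref{sec:trees}, on trees, can be read independently. Section~\ref{sec:discussion} lists some remaining questions.

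\section{Representation of LCLs with inputs as automata}\label{sec:prelim}

\subsection{Problems and instances}

Let $\Sigma$ be a finite input alphabet with an involution $a\mapsto\bar a$, which tells how an input reads from the opposite direction. For ordinary node labels it is the identity. The \emph{mirror} of a word $w=a_1\cdots a_n$ is $\bar w=\bar a_n\cdots\bar a_1$.

\begin{definition}[LCL problem]
An $\LCL$ problem is a nondeterministic finite automaton $\M$ over $\Sigma$, with states $Q$, starting states $I$, and accepting states $F$. We write $\M_w$ for the set of pairs $(p,q)$ such that $\M$ can go from $p$ to $q$ reading $w$. The problem is \emph{symmetric} if it comes with an involution $q\mapsto\bar q$ of $Q$ such that $F=\bar I$ and $(p,q)\in\M_a$ implies $(\bar q,\bar p)\in\M_{\bar a}$.
\end{definition}

Each node carries an input letter. A \emph{solution} assigns a state to each edge so that every node performs a transition of $\M$. A path has an extra dangling edge at each end, and these must carry a starting and an accepting state, respectively. In undirected graphs the problem must be symmetric, and an edge that reads $q$ in one direction reads $\bar q$ in the other. For $|\Sigma|=1$ we recover the automata of~\cite{CSS} by adding two states for the dangling edges.

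Let $L\subseteq\Sigma^*$ be regular. An \emph{instance} is a path or a cycle that spells a word of $L$. A cycle may be read from any starting point, and an undirected graph in either direction. In the undirected case we therefore assume $L=\bar L$.

Algorithms are deterministic and know $n$. Identifiers come from $\{1,\dots,n^\kappa\}$ for a constant $\kappa\ge2$. In a $T$-round algorithm, the state of an edge depends only on the $T+1$ nearest nodes on each side. Let $T(n)$ be the optimal number of rounds for the solvable $n$-node instances, with $T(n)=0$ if there are none. The round complexity is $\Theta(f)$ if $T(n)=O(f(n))$, and $T(n)=\Omega(f(n))$ for infinitely many $n$.

We use the following known facts about words.
\begin{itemize}
\item A sparse regular language is a finite union of \emph{patterns} $x_0y_1^*x_1\cdots y_j^*x_j$, where the $x_i$ are words and the $y_i$ are nonempty words~\cite{SYZS}.
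\item A non-sparse regular language contains $\alpha\{x,y\}^*\beta$ for some words with $x\ne y$ and $|x|=|y|$. Indeed, some useful state of its automaton has closed walks with noncommuting labels $u,v$~\cite{GKRS}, and we take $x=uv$ and $y=vu$.
\item A word of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$. This is the Fine--Wilf theorem~\cite{FW}.
\end{itemize}
A nonempty word is \emph{primitive} if it is not a power of a shorter word. A primitive word $u$ occurs in $u^k$ only at the offsets divisible by $|u|$.

\subsection{Types}

We consider cycles until Section~\ref{sec:paths}. Let $K$ be the set of words spelled by solvable instances. Thus $w\in K$ if some rotation of $w$ is in $L$ and $(q,q)\in\M_w$ for some $q$. Standard constructions give, in polynomial time, a nondeterministic automaton $\NN$ for $K$. In the undirected case $K=\bar K$, and we make $\NN$ symmetric by taking the disjoint union with its mirror image. Let $\nu$ be the number of states of $\NN$.

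The powers of a relation on at most $s$ points are periodic from exponent $(s-1)^2+1$ on, with a period that divides $\operatorname{lcm}(1,\dots,s)$~\cite{Schwarz}. Put $s=\max(|Q|,\nu)$, and let $m$ be $(s^2)!$ or a fixed multiple of it. Then $m$ has polynomially many bits, and $B^{2m}=B^m$ for every such relation $B$. Define the monoid homomorphism
\[
h(w)=(\M_w,\ \NN_w,\ |w|\bmod m).
\]
Its image $H$ has at most exponential size. A \emph{type} is the image of a nonempty word, and $\M_t$ denotes the first component of the type $t$. Every type has a representative of length at most $|H|$. A type $e$ is \emph{idempotent} if $e^2=e$; in particular, $t^m$ is always idempotent. In the undirected case $h(w)$ determines $h(\bar w)$, so every type $t$ has a mirror $\bar t$.

The words that a node can encounter may depend on $n$. For $r\in\Z_m$, let $W_r$ be the set of words that are factors of arbitrarily long words of $K$ of length congruent to $r$ modulo $m$. This set is closed under taking factors, and in the undirected case under mirrors.

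\begin{lemma}\label{lem:window}
Let $n\equiv r\pmod m$ and $|v|\le n-m$. Then $v\in W_r$ if and only if $v$ occurs in a solvable $n$-node instance. Whether $v\in W_r$ depends only on $h(v)$ and $r$, and it can be decided from them in polynomial time.
\end{lemma}
\begin{proof}
Let $B=\bigcup_{a\in\Sigma}\NN_a$. As $K$ is closed under rotation, $v$ occurs in a solvable $n$-node instance if and only if the relation $\NN_vB^{n-|v|}$ joins a starting state to an accepting state. For $j\ge m$, the relation $B^j$ depends only on $j\bmod m$, and it can be computed by repeated squaring.
\end{proof}

\section{Classification of LCL problems on labeled cycles}\label{sec:cycles}

Without inputs, a fast algorithm places a flexible state on some well-separated edges and fills in the gaps~\cite{Grids,CSS}. With inputs, the state has to depend on the surrounding letters. We will see that it is enough to specify it for edges that have the same idempotent type on both sides.

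In the following definitions, $W$ is one of the sets $W_r$ or a union of them. A type is \emph{admissible} if its representatives belong to $W$.

\begin{definition}[anchor]
An \emph{anchor} is a pair $(e,q)$, where $e$ is an admissible idempotent type and $q\in Q$.
\end{definition}

\begin{definition}[flexible set]
A set $S$ of anchors \emph{bridges} a possibly empty word $z$ if for all $(e,p),(f,q)\in S$, not necessarily distinct,
\[
e\,h(z)f\text{ is admissible}\quad\Longrightarrow\quad(p,q)\in\M_e\M_z\M_f .
\]
It is \emph{flexible} if it contains an anchor for every admissible idempotent type and bridges every word. In the undirected case we also require that $(e,q)\in S$ implies $(\bar e,\bar q)\in S$.
\end{definition}

\begin{definition}[looped set]
A flexible set $S$ is \emph{looped} if for every type $t$ with $t^m$ admissible, there is an anchor $(t^m,q)\in S$ with $(q,q)\in\M_t$.
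\end{definition}

\begin{theorem}\label{thm:class}
Consider directed or undirected cycles, and let $r\in\Z_m$. As $n\to\infty$ with $n\equiv r\pmod m$, we have
\begin{itemize}[noitemsep]
\item $T(n)=O(1)$ if $W_r$ has a looped flexible set,
\item $T(n)=\Theta(\log^* n)$ if $W_r$ has a flexible set, but no looped one,
\item $T(n)=\Theta(n)$ if $W_r$ has no flexible set.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:correct}. The round complexity of the problem is the largest of these bounds over all $r$.

\begin{example}
Let $\Sigma=\{o\}$ and $W_r=o^*$. The only idempotent type is $e=h(o)^m$. The set $\{(e,q)\}$ bridges every word exactly when $q$ has closed walks of all large lengths, that is, when $q$ is a flexible state. Closure under mirrors makes $q$ mirror-flexible, and the set is looped exactly when $q$ is a loop. These are the conditions in \cite[Table~1]{CSS}.
\end{example}

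\begin{corollary}\label{cor:nexp}
Solvability in $O(1)$ rounds and solvability in $O(\log^* n)$ rounds are in $\NEXP$, even if a nondeterministic automaton for $L$ is part of the input.
\end{corollary}
\begin{proof}
Compute $H$ and guess a set of anchors for each $r\in\Z_m$. Whether a word $z$ is bridged depends only on $h(z)$. Hence the definitions can be checked in time polynomial in $m$, $|H|$, and the input size.
\end{proof}

\section{Classification of LCL problems on labeled paths}\label{sec:paths}

Once inputs are available, paths reduce to cycles. Add a new letter $\#$ that is its own mirror, set $\M_\#=F\times I$, and replace $L$ by $L\#$. This preserves symmetry and sparseness. The solutions on a path that spells $w$ are exactly the solutions on the cycle that spells $w\#$.

\begin{lemma}\label{lem:paths}
The original problem on paths and the new problem on cycles have the same round complexity.
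\end{lemma}
\begin{proof}
An algorithm for paths can be run on the cycle with the node $\#$ removed. Conversely, take a $T$-round algorithm for cycles, and imagine the path closed by a node $\#$ with a fixed unused identifier. Every edge with at least $T+1$ real nodes on each side can compute its state. The outermost of these states can be extended to the two ends of the path, because the solution on the cycle extends them. Each end finds an extension on its own in $O(T+1)$ rounds. If there is no such edge, we solve the entire path by brute force.

The small change in the range of identifiers is harmless. Our upper bounds for cycles allow any polynomial range, and our lower bounds use only the identifiers $1,\dots,n$.
\end{proof}

Thus the three complexity classes, Corollary~\ref{cor:nexp}, and Theorem~\ref{thm:sparse} below all carry over to paths.

\section{Computation of the classification}\label{sec:efficient}

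In this section we prove parts (a) and (b) of Theorem~\ref{thm:main}.

\subsection{Sparse input families}

Fix a sparse regular language $L$, written as a finite union of patterns. Let $c$ be the product of the lengths of all starred words, and choose $m$ divisible by $c$. Each starred word is a power of a primitive word. Let $U$ consist of these primitive words and their rotations, and in the undirected case also their mirrors. All words of $U$ have length at most $c$.

There are exponentially many residues, types, and sets of anchors. We reduce each of them to a polynomial number, starting with the residues. For $\rho\in\Z_c$, let $W^\rho$ be the union of the sets $W_r$ with $r\equiv\rho\pmod c$.

\begin{lemma}\label{lem:residue}
Every $W_r$ has a flexible set if and only if every $W^\rho$ has one. The same holds for looped flexible sets.
\end{lemma}
\begin{proof}
From a flexible set for $W^\rho$ we get one for $W_r\subseteq W^\rho$ by discarding the anchors whose types are no longer admissible. A looped set remains looped.

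Conversely, assume that every $W_r$ has a flexible set. We show that $W_r\subseteq W_{r+c}$ for all $r$. Going around $\Z_m$ in steps of $c$ then gives $W_r=W^{r\bmod c}$, which proves both claims.

By Lemma~\ref{lem:logstar} below, there is a constant $C$ such that a cycle with at least $C$ nodes is solvable whenever all its factors of length at most $C$ belong to $W_r$. Let $v\in W_r$, and take a solvable instance that contains $v$ and has a very large length $n\equiv r\pmod m$. It matches one of the patterns, so for some starred word $y$ the corresponding power of $y$ contains a factor $y^C$ disjoint from the occurrence of $v$. Insert $c/|y|$ further copies of $y$ there.

The result is an instance with $n+c$ nodes that contains $v$. It has no new factors of length at most $C$, and the old ones belong to $W_r$ by Lemma~\ref{lem:window}. Hence it is solvable. As $n$ can be arbitrarily large, $v\in W_{r+c}$.
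\end{proof}

From now on let $W=W^\rho$. The admissibility of a type $h(v)$ can be tested in polynomial time. Take the product of $\NN$ with a counter modulo $c$ that accepts at $\rho$, and check whether $v$ leads to a state from which infinitely many words are accepted.

\begin{lemma}\label{lem:pieces}
There is a constant $\gamma$, depending only on $L$, such that every word of $W$ is a concatenation of at most $\gamma$ pieces, each of them a letter or a power of a word of $U$. If $x$ is nonempty and $h(x)^m$ is admissible, then $x$ is a power of some $u\in U$, and $h(x)^m=h(u)^m$.
\end{lemma}
\begin{proof}
The words of $L$ have such a decomposition. Rotating a word and then passing to a factor makes at most three cuts, and each cut creates boundedly many new pieces.

If $h(x)^m$ is admissible, then all powers of $x$ are in $W$. A high enough power of $x$ therefore contains a power of some $u\in U$ of length at least $|x|+|u|$. This factor has period $\gcd(|x|,|u|)$, which equals $|u|$ because $u$ is primitive. Hence $x$ is a power of a rotation of $u$, and this rotation is in $U$. The last claim holds because $m$th powers of types are idempotent.
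\end{proof}

Put $k=\nu c+6|Q|^2$. Call a word \emph{short} if it has no factor $u^k$ with $u\in U$. The empty word and the words of $U$ are short, since $k>c$.

\begin{lemma}\label{lem:short}
Suppose that $S$ contains an anchor for every admissible idempotent type and bridges all short words. Then $S$ bridges all words.
\end{lemma}
\begin{proof}
We use induction on the length of the word $z$. Suppose $z=z_1u^kz_2$ with $u\in U$. Let $(e,p),(f,q)\in S$, let $x$ and $y$ have types $e$ and $f$, and assume $xzy\in W$.

Take a word of $K$ that contains $xzy$ and has length congruent to $\rho$ modulo $c$, together with an accepting run of $\NN$. The factor $u^k$ has $k+1>\nu c$ boundaries of copies of $u$. Two of them carry the same state and have indices congruent modulo $c$. By pumping between them, we can replace $u^k$ with arbitrarily high powers of $u$, staying in $K$ and preserving the length modulo $c$. Hence
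\[
xz_1u^m\in W\qquad\text{and}\qquad u^mz_2y\in W.
\]
In particular, $S$ contains an anchor $(h(u)^m,b)$. By the induction hypothesis $z_1$ and $z_2$ are bridged, so there are states $p',q'$ with
\[
(p,p')\in\M_{xz_1},\qquad(p',b),\ (b,q')\in\M_u^m,\qquad(q',q)\in\M_{z_2y}.
\]

View $\M_u$ as a directed graph on $Q$. It has walks from $p'$ to $b$ and from $b$ to $q'$, and we can choose both shorter than $|Q|$. All powers of $u$ are in $W$, and $S$ bridges the empty word and $u$. Hence there are closed walks of lengths $2m$ and $2m+1$ at $b$. A state with closed walks of coprime lengths has closed walks of every length at least $(2|Q|-1)^2$ \cite[proof of Lemma~5.3]{CSS}. Since $k\ge2|Q|+(2|Q|-1)^2$, there is a walk of length exactly $k$ from $p'$ through $b$ to $q'$. Therefore $(p,q)\in\M_{xzy}$.
\end{proof}

\begin{theorem}\label{thm:sparse}
For a fixed sparse regular language $L$, the round complexity can be computed in time polynomial in the size of $\M$.
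\end{theorem}
\begin{proof}
By Theorem~\ref{thm:class} and Lemma~\ref{lem:residue}, it suffices to decide whether each of the $c$ sets $W^\rho$ has a flexible set, and whether it has a looped one.

Compute $h(u)^m$ for all $u\in U$ by repeated squaring, and let $U'$ be the set of those $u$ for which it is admissible. By Lemma~\ref{lem:pieces}, this gives all admissible idempotent types. The same lemma shows that a flexible set is looped if and only if, for each $u\in U'$, it contains an anchor $(h(u)^m,q)$ with $(q,q)\in\M_u$.

Consequently, a flexible set remains flexible if we keep only one anchor for each $u\in U'$, together with its mirror in the undirected case. For a looped set we can choose these anchors so that it remains looped. There are at most $|Q|^{|U|}$ candidates of this form, and we try them all.

By Lemma~\ref{lem:short}, we only need to test whether a candidate bridges the short words. Words outside $W$ are bridged vacuously. A short word of $W$ consists of at most $\gamma$ pieces with exponents below $k$. Thus it suffices to test a list of at most $(1+|\Sigma|+k|U|)^\gamma$ words, and each test takes polynomial time.
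\end{proof}

\subsection{Non-sparse input families}

Together with Corollary~\ref{cor:nexp}, the next theorem gives Theorem~\ref{thm:main}(b).

\begin{theorem}\label{thm:hard}
Fix a non-sparse regular language $L$ and any of the four graph classes. It is $\NEXP$-hard to distinguish round complexity $O(1)$ from $\Theta(n)$, even for problems in which every instance is solvable.
\end{theorem}
\begin{proof}
We reduce from succinct $3$-colorability, which is $\NEXP$-complete~\cite{PY86}. We are given a Boolean circuit that computes the adjacency relation of a loopless graph $G$ on the bit strings of some length, and we ask whether $G$ is $3$-colorable. We first treat directed paths and cycles.

\emph{Records.} A \emph{record} is a string $b=(v,g)\in\{0,1\}^\ell$, where $v$ is a vertex and $g$ has one bit for each gate. For two records $b=(v,g)$ and $b'=(v',g')$, there are CNF formulas of polynomial size with the following meanings:
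\begin{align*}
\varphi_=(b,b')&:\ v=v',\\
\varphi_{\ne}(b,b')&:\ g\text{ lists the gate values of an accepting computation on }(v,v').
\end{align*}
They cannot both hold, as $G$ has no loops.

\emph{Reading records from the input.} Let $\alpha\{x,y\}^*\beta\subseteq L$, where $x\ne y$ and $|x|=|y|=d$. Let $\iota$ be the first position at which $x$ and $y$ differ. A position of the input is a \emph{mismatch} if its letter differs from the letter $d$ positions earlier. It is a \emph{cut} if it is a mismatch and none of the preceding $3d$ positions is a mismatch. This depends only on the last $4d+1$ letters.

The cuts divide the input into \emph{segments}, each cut being the first position of a segment and having offset $0$. A \emph{block} is a segment of length exactly $\lambda=(2\ell+6)d$. A block holds the record whose $j$th bit is $1$ if and only if the letter at offset $(2j-1)d$ equals $y_\iota$. For a record $b$, define the codeword
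\[
E(b)=y\,w_1\cdots w_\ell\,y\,x^4,\qquad
w_j=\begin{cases}xy&\text{if }b_j=0,\\ yx&\text{if }b_j=1.\end{cases}
\]
View a concatenation of codewords as a sequence of chunks $x$ and $y$. A chunk contains a mismatch exactly when it differs from the previous chunk, and its first mismatch is then at position $\iota$. Apart from the factors $x^4$, no three consecutive chunks are equal. Hence, from the second codeword on, the cuts are exactly the positions $\iota$ of the codewords. So each codeword $E(b)$ other than the first and the last starts a block that holds $b$.

\emph{The problem.} Each node outputs the last $4d+1$ input letters, its offset capped at $\lambda$, and the following data for its segment:
\begin{itemize}[noitemsep]
\item a color from $\{1,2,3\}$ and a one-bit flag,
\item for each of the two boundaries of the segment and each of the two formulas, either nothing or one clause of the formula, called an \emph{excuse}.
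\end{itemize}
The constraints are as follows.
\begin{enumerate}[noitemsep]
\item The stored letters and the offset are updated correctly from one node to the next. The segment data can change only at a cut.
\item At a cut, the two segments name the same excuses for their common boundary. The earlier segment is flagged if and only if its last offset is $\lambda-1$.
\item In a flagged segment, a node that holds a bit checks that this bit satisfies none of the excuses. The record plays the role of $b$ for the right boundary and of $b'$ for the left boundary.
\item At a cut between two flagged segments, the colors are equal if there is no excuse for $\varphi_=$, and different if there is no excuse for $\varphi_{\ne}$.
\end{enumerate}
There are polynomially many outputs, since $d$ is a constant, and each constraint involves at most two consecutive nodes. We obtain an automaton by putting the output of each node on its outgoing edge and making all states starting and accepting.

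\emph{Existence of solutions.} Extend a path in both directions by a fixed letter, or unroll a cycle periodically. Flag exactly the blocks. Between two adjacent blocks, name the first violated clause of each formula, if there is one, and name no other excuses. Only constraint~4 remains. It imposes at most one equality or inequality at each boundary along a path or cycle of segments. Three colors suffice, unless we have a cycle with exactly one inequality and equalities everywhere else. That would give a loop in $G$. Hence every input is solvable.

\emph{If $G$ is $3$-colorable,} fix a proper coloring $\chi$. Choose flags and excuses as above. Give the color $\chi(v)$ to a block that holds $(v,g)$, and the color $1$ to all other segments. This is a solution, and each node can compute its part from the inputs within distance $O(\lambda)$. So $O(1)$ rounds suffice, on all inputs.

\emph{If there is an algorithm with $T(n)=o(n)$,} take $n=|\alpha\beta|+j\lambda$ with $j$ large, and put $R=T(n)+2$. For each vertex $v$, fix identifiers for a path that spells $E(v,0)^{2R}$. For large $n$ we can use disjoint subsets of $\{1,\dots,n\}$ for different vertices. Let $\chi(v)$ be the color that the algorithm outputs on the middle edge of this path. For an edge $vv'$ of $G$ with gate values $g$, consider the instance
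\[
\alpha\,E(v,0)^{2R}\,E(v,g)\,E(v',0)^{j-2R-1}\beta.
\]
Place the identifiers of $v$ on the $2R$ codewords before $E(v,g)$, and those of $v'$ on the $2R$ codewords after it. By constraint~3, a formula that holds for two adjacent blocks has no excuse. Hence the color $\chi(v)$ propagates forward to the block of $E(v,g)$, the color $\chi(v')$ propagates backward to the next block, and the two colors differ. So $\chi$ is a proper $3$-coloring. If $G$ has none, the round complexity must therefore be $\Theta(n)$.

\emph{Undirected graphs.} We ask for one solution in each direction. The states are pairs $(p,p')$ with mirror $(p',p)$, and the letter $a$ leads from $(p,p')$ to $(q,q')$ if $(p,q)\in\M_a$ and $(q',p')\in\M_{\bar a}$. Solvability and the upper bound carry over, as they hold for all inputs. The lower bound carries over because an algorithm for the new problem also solves the directed one.
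\end{proof}

\section{Correctness of the classification}\label{sec:correct}

We now prove Theorem~\ref{thm:class}. Fix $r$ and let $W=W_r$. Constants may depend on $\M$ and $L$. The upper bound $O(n)$ is trivial, and the other bounds are Lemmas \ref{lem:lblinear}, \ref{lem:lblogstar}, \ref{lem:logstar}, and~\ref{lem:const}.

\subsection{Round complexity lower bounds}

Let $\A$ be a $T$-round algorithm for some size $n\equiv r\pmod m$, and put $R=T+1$. Assume that $R\le\varepsilon n$ for a sufficiently small constant $\varepsilon>0$.

Call a type $t$ \emph{relevant} if $t^m$ is admissible. For each relevant $t$, fix a representative $u_t$ of length at most $|H|$ and a \emph{pool} of $\lfloor n/|H|\rfloor$ identifiers from $\{1,\dots,n\}$, so that the pools are disjoint. A \emph{$t$-window} is a path that spells $u_t^{2Rm}$ and has distinct identifiers from the pool of $t$. It occurs in a solvable $n$-node instance by Lemma~\ref{lem:window}. Its \emph{value} is the state that $\A$ assigns to its middle edge, which does not depend on the rest of the instance.

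\begin{lemma}\label{lem:extract}
Suppose that for each relevant $t$ there are two $t$-windows with disjoint identifiers and the same value $q_t$. Then the anchors $(t^m,q_t)$, together with their mirrors in the undirected case, form a flexible set.
\end{lemma}
\begin{proof}
Every admissible idempotent $e$ is relevant and satisfies $e^m=e$, so it has an anchor. Each anchor comes with two windows; for a mirrored anchor we read the original windows backward.

Take anchors $(e,p)$ and $(f,q)$ and a word $z$ such that $e\,h(z)f$ is admissible. We may assume $|z|\le|H|$. The first window of $(e,p)$ and the second window of $(f,q)$ have disjoint identifiers. Join them by a path that spells $z$. The resulting word has type $e^2h(z)f^2=e\,h(z)f$ and length $O(R)$. By Lemma~\ref{lem:window}, it extends to a solvable $n$-node instance, in which we assign the remaining identifiers arbitrarily. On this instance $\A$ outputs $p$ and $q$ on the two middle edges. The word between them has type $e\,h(z)f$, so $(p,q)\in\M_e\M_z\M_f$.
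\end{proof}

\begin{lemma}\label{lem:lblinear}
If $W$ has no flexible set, then $T(n)=\Omega(n)$ for $n\equiv r\pmod m$.
\end{lemma}
\begin{proof}
If $R\le\varepsilon n$, each pool has room for $|Q|+1$ disjoint windows. Two of them have the same value, and Lemma~\ref{lem:extract} gives a flexible set.
\end{proof}

\begin{lemma}\label{lem:lblogstar}
If $W$ has no looped flexible set, then $T(n)=\Omega(\log^* n)$ for $n\equiv r\pmod m$.
\end{lemma}
\begin{proof}
We use Ramsey's theorem as in~\cite{NS}. Suppose that $n$ is large and $R\le\varepsilon'\log^* n$ for a small constant $\varepsilon'$. Let $t$ be relevant, put $j=2Rm|u_t|$, and split the pool of $t$ into $|Q|+1$ nearly equal parts. Color each $j$-element subset of a part by the value of the $t$-window that has these identifiers in increasing order.

The Ramsey number for a monochromatic set of size $j+|u_t|\le2j$ is bounded by a tower of height $O(j)=O(R)$, so each part contains such a set. Let $q$ be its color. Write its elements in increasing order on a path that spells $u_t^{2Rm+1}$. This word is in $W$, so the path occurs in a solvable $n$-node instance. There $\A$ outputs $q$ on two edges separated by one copy of $u_t$, and hence $(q,q)\in\M_t$.

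Two of the parts give the same state $q$, which we take as $q_t$. The flexible set of Lemma~\ref{lem:extract} is then looped.
\end{proof}

\subsection{Round complexity upper bounds}

Let $S$ be a flexible set. An edge is \emph{anchored} if, for some $(e,q)\in S$, it has the state $q$ and is both preceded and followed by a nonempty word of type $e$. The nodes of these two words form its \emph{support}. In the undirected case this notion does not depend on the direction of reading, as $S$ is closed under mirrors. We use two observations.
\begin{description}
\item[Placing.] There is a constant $D$ such that every word of length $D$ has a factor $xx'$ with $x,x'$ nonempty and $h(x)=h(x')=h(xx')$. To see this, color each pair of positions by the type of the word between them, and take a monochromatic triangle. The common type is idempotent. So in every word of $W$ of length at least $D$ we can anchor an edge with its support inside the word.
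\item[Filling.] Suppose that two anchored edges have disjoint supports, and that the word between them is in $W$. This word has the form $xzy$, where $x$ and $y$ have the types of the two anchors. As $S$ bridges $z$, the edges in between can be labeled correctly.
\end{description}

\begin{lemma}\label{lem:logstar}
If $W$ has a flexible set, there are a constant $C$ and an $O(\log^* n)$-round algorithm that finds a solution on every cycle with $n\ge C$ nodes whose factors of length at most $C$ all belong to $W$. In particular, $T(n)=O(\log^* n)$ for $n\equiv r\pmod m$.
\end{lemma}
\begin{proof}
Find a maximal independent set in the $2D$th power of the cycle, in $O(\log^* n)$ rounds~\cite{Linial}. Consecutive selected nodes are at distance between $2D+1$ and $4D+1$. Each of them anchors an edge with support in its radius-$D$ neighborhood. The supports are disjoint, and we fill the gaps in constant time. We can take $C=10D$. By Lemma~\ref{lem:window}, the hypothesis holds for all solvable instances with $n\equiv r\pmod m$ and $n\ge C+m$.
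\end{proof}

\begin{lemma}\label{lem:const}
If $W$ has a looped flexible set, then $T(n)=O(1)$ for $n\equiv r\pmod m$.
\end{lemma}
\begin{proof}
We may assume that $n$ is large, so that all factors of bounded length used below belong to $W$. Put $d=2D$. In the undirected case, first orient the edges so that every maximal consistently oriented fragment has more than $d$ edges. This takes $O(1)$ rounds; see \cite{CP} and \cite[Section~3.3]{CSS}. The nodes at which the orientation changes become \emph{markers}. In the directed case we start without markers.

\emph{Aperiodic parts.} Consider a node at distance more than $d$ from these markers. Its \emph{view} is the word of length $2d+1$ centered at it, read along the orientation. Call the node \emph{irregular} if its view has no period at most $d$. Two irregular nodes at distance $p\le d$ have different views, since equal views would have period $p$. Go through the constantly many possible views one at a time. An irregular node with the current view becomes a marker, unless there is already a marker within distance $d$.

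Now the markers are at pairwise distance more than $d$, and each irregular node is within distance $d$ of a marker. Each marker anchors an edge with support in its radius-$D$ neighborhood.

\emph{Periodic parts.} A \emph{stretch} is a connected component of the nodes at distance more than $d$ from all markers. It is consistently oriented, and each of its views has a period at most $d$. The views of adjacent nodes overlap in $2d$ letters, so by the Fine--Wilf theorem they have the same least period. Hence the stretch spells a factor of a power of a primitive word $u$ with $|u|\le d$. Choose $u$ lexicographically least among its rotations. Every node of the stretch can then determine $u$, and the boundaries between copies of $u$, from its view.

Suppose that the stretch contains at least $2m$ full copies of $u$. Then $h(u)^m$ is admissible. Choose $(h(u)^m,q)\in S$ and a run from $q$ to $q$ on $u$, both depending only on $u$. Put $q$ on every boundary that has at least $m$ copies of $u$ on each side within the stretch, and use the chosen run between consecutive such boundaries. The first and the last of these boundaries are anchored edges with supports inside the stretch.

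\emph{Completion.} If there are no markers, the entire cycle is one stretch. It spells a power of $u$, since $u$ is primitive, and it is now fully labeled. Otherwise every remaining gap has length $O(md)$ and lies between two anchored edges with disjoint supports. We fill these gaps in constant time.
\end{proof}

\section{Extension to regular rooted trees}\label{sec:trees}

We use the formalism of~\cite{Rooted}. A problem $\Pi$ consists of a finite set $\Gamma$ of labels and a list of \emph{configurations} $a:b_1\cdots b_\delta$. A labeling of a tree is valid if each internal node and its $\delta$ children, in some order, form a configuration. For $\Lambda\subseteq\Gamma$, a \emph{$\Lambda$-configuration} is one that uses only labels of $\Lambda$. Let $\M(\Lambda)$ be the unary automaton on $\Lambda$ that has a transition $a\to b$ whenever $b$ is a child in a $\Lambda$-configuration of $a$.

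A \emph{certificate} on a nonempty set $\Lambda$ is a family of valid $\Lambda$-labelings of one complete $\delta$-ary tree of depth at least $1$. It has one labeling with root label $a$ for each $a\in\Lambda$, and all the labelings agree on the leaves.

\begin{theorem}[{Balliu et al.\ \cite[Sections 5--7]{Rooted}}]\label{thm:known}
Let $\Pi$ be a problem as above.
\begin{enumerate}[noitemsep,label=(\roman*)]
\item If $\Pi$ has a certificate, it is solvable in $O(\log^* n)$ rounds. Otherwise it requires $\Omega(\log n)$ rounds.
\item Suppose that $\Pi$ has a certificate on some $\Lambda$ and a $\Lambda$-configuration $a:a\,b_2\cdots b_\delta$ such that $a$ labels a leaf of the certificate. Then $\Pi$ is solvable in $O(1)$ rounds. Otherwise it requires $\Omega(\log^* n)$ rounds.
\item Solvability in $O(\log n)$ rounds is decidable in polynomial time. It holds, in particular, if $\M(\Gamma)$ is strongly connected and has a loop.
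\end{enumerate}
\end{theorem}

\subsection{Certificates and synchronization}

Consider the following game on $\Lambda$. Two tokens lie on labels of $\Lambda$. In each round, the \emph{player} chooses a $\Lambda$-configuration for each token and a bijection between the two lists of children. The \emph{adversary} chooses a matched pair, and the tokens move to it. The player wins if the tokens meet.

\begin{definition}[synchronizing set]
A nonempty set $\Lambda\subseteq\Gamma$ is \emph{closed} if each of its labels has a $\Lambda$-configuration. It is \emph{synchronizing} if it is closed and the player wins from every pair of its labels.
\end{definition}

\begin{lemma}\label{lem:sync}
There is a certificate on $\Lambda$ if and only if $\Lambda$ is synchronizing, and in that case there is one of depth at most $|\Lambda|^3$. Whether a given set $\Lambda$ is synchronizing can be decided in polynomial time.
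\end{lemma}
\begin{proof}
Suppose that we know the pairs won within $i$ rounds. We find those won within $i+1$ rounds by solving a bipartite matching problem for every two configurations. The process stabilizes after at most $p=\binom{|\Lambda|}{2}$ steps. This gives the polynomial-time test, and it shows that a player who wins can win within $p$ rounds.

If there is a certificate, its roots show that $\Lambda$ is closed. The player wins from $a,b$ by following the labelings with roots $a$ and $b$ down to a leaf.

Conversely, let $\Lambda$ be synchronizing. For $a,b\in\Lambda$, unfold a winning strategy over all moves of the adversary, using identical configurations once the tokens have met. This gives two labelings of the complete tree of depth $p$ that have roots $a$ and $b$ and agree on the leaves.

We claim that any set of at most $j$ labels of $\Lambda$ has labelings of depth $(j-1)p$, one for each root label, that agree on the leaves. A single label has a labeling of any depth, as $\Lambda$ is closed. Given more labels, use the two labelings above for two of them, and arbitrary $\Lambda$-labelings of depth $p$ for the others. At each node of depth $p$, at most $j-1$ distinct labels now appear. Apply the induction hypothesis separately below each such node. Taking $j=|\Lambda|$ gives a certificate; for $|\Lambda|=1$ we use depth $1$.
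\end{proof}

\begin{lemma}\label{lem:np}
A problem is solvable in $O(\log^* n)$ rounds if and only if it has a synchronizing set. It is solvable in $O(1)$ rounds if and only if it has a synchronizing set $\Lambda$ such that $\M(\Lambda)$ has a loop reachable from every state. Both properties are in $\NP$.
\end{lemma}
\begin{proof}
The first claim follows from Theorem~\ref{thm:known}(i) and Lemma~\ref{lem:sync}. The label $a$ in Theorem~\ref{thm:known}(ii) is a loop, and the certificate shows that it is reachable from every label of $\Lambda$.

Conversely, let $a$ be such a loop. Take any certificate on $\Lambda$, one of its leaves, and a walk of some length $i$ from the label of this leaf to $a$. Extend all leaves by $i$ levels, in the same way in all labelings, following the walk along one branch below the chosen leaf. Now $a$ labels a leaf, and Theorem~\ref{thm:known}(ii) applies.

For membership in $\NP$, it suffices to guess $\Lambda$.
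\end{proof}

\subsection{Hardness of choosing the labels}

\begin{lemma}\label{lem:sat}
Fix $\delta\ge2$. Given a CNF formula $\varphi$, we can construct in polynomial time a problem $\Pi_\varphi$ with round complexity $O(1)$ if $\varphi$ is satisfiable, and $\Theta(\log n)$ otherwise.
\end{lemma}
\begin{proof}
Let $\varphi$ have the nonempty clauses $C_1,\dots,C_\mu$, where $\mu\ge1$. Assign the primes $7,11,13,\dots$ to its variables, and let $P$ be the largest prime used. It is polynomial in the size of $\varphi$. For a variable $X$ with prime $p=2j+1$, put $p_X=p_{\neg X}=p$ and
\[
A_X=\{0,1,\dots,j-2\}\cup\{j\},\qquad A_{\neg X}=\Z_p\setminus A_X.
\]
For both sets, every element of $\Z_p$ is a difference of two members. For $A_X$ the differences include $0,\dots,j$, as $j\ge3$, and $A_{\neg X}$ has more than $p/2$ elements. We obtain the following property.
\begin{itemize}
\item[$(*)$] Let the literals $\ell,\ell'$ not be complementary, and let $i,i'$ be integers. Among any $P^2$ consecutive integers there is a $t$ such that $(i+t)\bmod p_\ell\in A_\ell$ and $(i'+t)\bmod p_{\ell'}\in A_{\ell'}$.
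\end{itemize}
For different variables this is the Chinese remainder theorem. For $\ell=\ell'$, write $i-i'$ as a difference of two members of $A_\ell$.

\emph{The problem.} Put $Z=3P^2+2\mu+2$. Each literal $\ell$ has a \emph{ring} of labels $(\ell,i)$, with $i$ taken modulo $Zp_\ell$. Such a label is \emph{thin} if $i\bmod p_\ell\in A_\ell$, and \emph{thick} otherwise. One thin label of each ring is chosen as its \emph{exit}, and the next label is its \emph{entrance} $\mathrm{in}_\ell$. There are also clause labels $c_1,\dots,c_\mu$ and a label $\star$; we write $c_{\mu+1}=\star$. With exponents denoting repetition, the configurations are
\begin{align*}
(\ell,i)&:(\ell,i+1)^{\delta}&&\text{if $(\ell,i)$ is thick},\\
(\ell,i)&:(\ell,i+1)\ {\star}^{\delta-1}&&\text{if $(\ell,i)$ is thin and not the exit},\\
(\ell,i)&:\mathrm{in}_\ell\ c_1^{\delta-1}&&\text{if $(\ell,i)$ is the exit},\\
c_j&:\mathrm{in}_\ell\ c_{j+1}^{\delta-1}&&\text{for }1\le j\le\mu\text{ and }\ell\in C_j.
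\end{align*}
In addition, $\star$ may have any list of children that appears above. The automaton $\M(\Gamma)$ is strongly connected and has a loop at $\star$, so $O(\log n)$ rounds always suffice.

\emph{Suppose that $\varphi$ is unsatisfiable,} and let $\Lambda$ be closed. Every configuration has a ring label as a child, so $\Lambda$ contains a ring label. Each ring label has only one configuration, so $\Lambda$ contains the entire ring and $c_1$. Going through the clause labels in order, we see that $\Lambda$ contains the ring of some literal of every clause. Two of these literals must be complementary, say $X$ and $\neg X$.

Place the tokens on $(X,i)$ and $(\neg X,i)$. One of these labels is thick, so all its children equal its successor in the ring. The other label has its successor as a child. Thus every bijection matches $(X,i+1)$ with $(\neg X,i+1)$, and the adversary can keep the tokens apart forever. Hence there is no synchronizing set, and the round complexity is $\Theta(\log n)$.

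\emph{Suppose that $\varphi$ is satisfiable.} Let $\Lambda$ consist of $\star$, the clause labels, and the rings of the true literals of a satisfying assignment. This set is closed. The player uses the following strategy.
\begin{itemize}[noitemsep]
\item If a token is on $\star$, it copies the children of the other token, and the player wins.
\item If both tokens are on thin labels that are not exits, the player matches each of the two ring successors with a child $\star$ of the other token. Every matched pair then contains $\star$.
\item Otherwise the player moves arbitrarily within $\Lambda$.
\end{itemize}
Suppose that $Z$ rounds pass in which the tokens do not meet and neither of them visits $\star$. Call a token \emph{busy} while it is on an exit or a clause label. A busy period lasts at most $\mu+1$ rounds. After it the token is on an entrance, and it is not busy for the next $Zp_\ell-1\ge Z$ rounds. So each token has at most one busy period during the $Z$ rounds.

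This leaves at least $3P^2$ rounds, in at most three intervals, in which neither token is busy. In one of the intervals, each token advances along the ring of a true literal for $P^2$ consecutive rounds. By $(*)$, both are on thin labels in one of these rounds, and then one of them moves to $\star$. This contradiction shows that $\Lambda$ is synchronizing.

Finally, $\star$ is a loop of $\M(\Lambda)$ that is reachable from every state. By Lemma~\ref{lem:np}, the round complexity is $O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Lemmas~\ref{lem:np} and~\ref{lem:sat} give both $\NP$-completeness claims. The complexity is $\Theta(\log n)$ exactly when it is $O(\log n)$ but not $O(\log^* n)$. This property is in $\coNP$ by Theorem~\ref{thm:known}(iii) and Lemma~\ref{lem:np}, and it is $\coNP$-hard by Lemma~\ref{lem:sat}.

The complexity is $\Theta(\log^* n)$ exactly when it is $O(\log^* n)$ but not $O(1)$, so this property is in $\DP$. For hardness, take two formulas $\varphi$ and $\psi$. Let $\Pi'$ ask for a solution of $\Pi_\varphi$ together with a proper $3$-coloring. It has polynomial size, as $\delta$ is fixed. Since $3$-coloring takes $\Theta(\log^* n)$ rounds, $\Pi'$ has complexity $\Theta(\log^* n)$ if $\varphi$ is satisfiable, and $\Theta(\log n)$ otherwise.

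Now take the disjoint union of $\Pi'$ and $\Pi_\psi$. Tokens in different parts never meet, so every synchronizing set lies in one part. By Lemma~\ref{lem:np}, the union has the smaller of the two complexities. This is $\Theta(\log^* n)$ exactly when $\varphi$ is satisfiable and $\psi$ is not, which is a $\DP$-complete condition~\cite{PY84}.
\end{proof}

\section{Discussion}\label{sec:discussion}

In labeled paths and cycles, a fast algorithm has to commit to a state for each idempotent type. A sparse family leaves constantly many such choices, while every other regular family leaves enough of them to encode a coloring of an exponentially large graph. In regular rooted trees, the only hard choice is the set of labels to use. Three questions remain.
\begin{enumerate}
\item The degree of the polynomial in Theorem~\ref{thm:sparse} depends on $L$. What is the cost of classification if a sparse language is part of the input?
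\item The classification in~\cite{CSS} also describes the number of unsolvable instances, which we have not addressed. How does the cost of that question depend on $L$?
\item For which natural families of problems in regular rooted trees can a synchronizing set be found in polynomial time?
\end{enumerate}

\begin{thebibliography}{99}
\small
\bibitem{Paths} A. Balliu, S. Brandt, Y.-J. Chang, D. Olivetti, M. Rabie, and J. Suomela. The distributed complexity of locally checkable problems on paths is decidable. In \emph{PODC}, 2019. arXiv:1811.01672.
\bibitem{Regular} A. Balliu, S. Brandt, Y.-J. Chang, D. Olivetti, J. Studen\'y, and J. Suomela. Efficient classification of locally checkable problems in regular trees. In \emph{DISC}, 2022. arXiv:2202.08544.
\bibitem{Rooted} A. Balliu, S. Brandt, Y.-J. Chang, D. Olivetti, J. Studen\'y, J. Suomela, and A. Tereshchenko. Locally checkable problems in rooted trees. \emph{Distributed Computing} 36, 2023. arXiv:2102.09277.
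\bibitem{Opt} T. Boudier, F. Kuhn, A. Modanese, R. Stimpert, and J. Suomela. Classification of local optimization problems in directed cycles. arXiv:2602.13046, 2026.
\bibitem{Grids} S. Brandt et al. LCL problems on grids. In \emph{PODC}, 2017.
\bibitem{Cerny} J. \v{C}ern\'y. Pozn\'amka k homog\'ennym experimentom s kone\v{c}n\'ymi automatmi. \emph{Matematicko-fyzik\'alny \v{C}asopis} 14, 1964.
\bibitem{Chang} Y.-J. Chang. The complexity landscape of distributed locally checkable problems on trees. In \emph{DISC}, 2020.
\bibitem{CP} Y.-J. Chang and S. Pettie. A time hierarchy theorem for the LOCAL model. \emph{SIAM Journal on Computing} 48, 2019.
\bibitem{CSS} Y.-J. Chang, J. Studen\'y, and J. Suomela. Distributed graph problems through an automata-theoretic lens. In \emph{SIROCCO}, 2021. Full version: arXiv:2002.07659.
\bibitem{FW} N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. \emph{Proceedings of the AMS} 16, 1965.
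\bibitem{GKRS} P. Gawrychowski, D. Krieger, N. Rampersad, and J. Shallit. Finding the growth rate of a regular or context-free language in polynomial time. \emph{International Journal of Foundations of Computer Science} 21, 2010.
\bibitem{Krieger} W. Krieger. On the subsystems of topological Markov chains. \emph{Ergodic Theory and Dynamical Systems} 2, 1982.
\bibitem{Linial} N. Linial. Locality in distributed graph algorithms. \emph{SIAM Journal on Computing} 21, 1992.
\bibitem{NS} M. Naor and L. Stockmeyer. What can be computed locally? \emph{SIAM Journal on Computing} 24, 1995.
\bibitem{PY84} C. H. Papadimitriou and M. Yannakakis. The complexity of facets (and some facets of complexity). \emph{Journal of Computer and System Sciences} 28, 1984.
\bibitem{PY86} C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. \emph{Information and Control} 71, 1986.
\bibitem{ST} V. Salo and I. T\"orm\"a. Category theory of symbolic dynamics. \emph{Theoretical Computer Science} 567, 2015. arXiv:1309.2456.
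\bibitem{ST2} V. Salo and I. T\"orm\"a. Complexity of conjugacy, factoring and embedding for countable sofic shifts of rank 2. arXiv:1408.6695, 2014.
\bibitem{Schwarz} \v{S}. Schwarz. On the semigroup of binary relations on a finite set; and On a sharp estimation in the theory of binary relations on a finite set. \emph{Czechoslovak Mathematical Journal} 20, 1970.
\bibitem{SM} L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In \emph{STOC}, 1973.
\bibitem{SYZS} A. Szilard, S. Yu, K. Zhang, and J. Shallit. Characterizing regular languages with polynomial densities. In \emph{MFCS}, 1992.
\end{thebibliography}

\end{document}
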